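# Ladder Facets and a Finiteness Threshold for the Planar Subgraph Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nontrivial facet of the planar subgraph polytope can be written as wᵀx ≤ w(E) − β with coprime nonnegative integer coefficients. We call β its defect. Hicks found nine types of facets of defect two, eight of which remain facets in every graph containing a subdivision of their support. For every fixed β ≥ 3, we show that the number of types with this lifting property and at most N base nodes is 2^{Θ(N)}. The threshold three is best possible: up to subdivision, all complete graphs together have only finitely many facets of defect at most two. We also construct exponentially many types of facets for complete graphs whose nonzero coefficients are exactly 1, β−2, β−1 and β.

**keywords:** planar subgraph polytope, facet, zero-lifting, finite basis

## 1 Introduction

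Graph drawing and facility layout both call for a heaviest planar subgraph of an edge-weighted graph. The problem is NP-hard, and exact methods rely on inequalities for P_pl(G), the convex hull of the incidence vectors of the planar subgraphs of G.

Jünger and Mutzel [9] began the study of this polytope. Their facets include the Kuratowski, Euler, Möbius ladder and s-chorded cycle inequalities. Hicks [8] added nine types of the form

2x(U) + x(E∖U) ≤ 2|U| + |E∖U| − 2,  (1)

where E is the edge set of the support. Eight of them zero-lift to every graph containing a subdivision of the support. His facet proofs use the work of Balas and Ng [2] on set covering facets with coefficients in {0,1,2}, and he asked what the supports look like for coefficients in {0,1,2,3}. That range was treated for abstract set covering in [13]. More recently, Chimani and Wiedera [5] strengthened the planar subgraph relaxation by means of additional variables.

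We determine the defects at which a finite list of zero-liftable facets can be complete. The *type* of a facet is its weighted support with the nodes of degree two suppressed. A type is *liftable* if it is the type of a facet of some P_pl(K_n). It is *fully liftable* if every subdivision of it gives a facet of P_pl(G) for every G containing that subdivision. The second property is the conclusion of the lifting theorems in [8].

**Theorem 1**

(a) *There are only finitely many liftable types of defect at most two. Thus the facets of the form (1), over all complete graphs, have finitely many types.*

(b) *For every fixed β ≥ 3, the number of fully liftable types of defect β with at most N nodes is 2^{Θ(N)}. The same holds for liftable types.*

(c) *For every fixed β ≥ 3, there are 2^{Ω(N)} liftable types of defect β with at most N nodes whose set of weights is exactly {1, β−2, β−1, β}.*

The facets constructed for (b) have weights one and two. For those in (c), full liftability is not claimed. We know of no earlier exponential family of fixed defect, and of no earlier finiteness theorem for this polytope beyond defect one, which is Kuratowski's theorem.

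Several ideas are borrowed. Finite basis theorems for facets go back to Lipták and Lovász [11], who used a different defect for stable sets. Twisted strips occur in the Möbius ladder inequalities [9] and in crossing-critical graphs [3, 10]. Our search for a long band of interchangeable segments follows the approach of Dvořák, Hliněný and Mohar [7] to crossing-critical graphs.

Section 2 gives the definitions, and Section 3 constructs the new facets. Section 4 proves part (a), and Section 5 concludes.

## 2 Preliminaries, Tight Sets and Lifting

A set F ⊆ E(K) is *planarizing* if K − F is planar. Let K be nonplanar, with positive integer weights w, and let β be the least weight of a planarizing set. The inequality of (K,w) is wᵀx ≤ w(E(K)) − β. Every facet of P_pl(G) other than a bound arises in this way from its support.

A planarizing set of weight β is *tight*. Tight sets are minimal planarizing sets and have at most β edges. In a subdivision of K, the path replacing an edge is a *leg*, and each of its edges inherits the weight. The following lemma is standard; compare [8, 9].

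**Lemma 1**

(i) *The inequality is a facet of P_pl(K) if and only if every vector α for which α(F) is constant over the tight sets F is a multiple of w. In that case every edge belongs to some tight set and is avoided by another.*

(ii) *K gives a facet of its own polytope if and only if a subdivision of K does.*

(iii) *Let K ⊆ G. The inequality is a facet of P_pl(G) if and only if it is a facet of P_pl(K) and, for each uv ∈ E(G)∖E(K) with u,v ∈ V(K), some tight F makes K − F + uv planar.*

**Proof:** Part (i) holds because the polytope is full dimensional. For (ii), the tight sets of a subdivision arise by choosing one edge from each leg of a tight set. Hence a vector α as in (i) is constant on each leg. In (iii), if no such F exists, the face lies in x_uv = 0. Otherwise two of its vertices differ only in x_uv, so every equation of the face has coefficient zero there. An edge with an end outside K can always be added. □

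The support of a facet has no node of degree one, and the two edges at a node of degree two have equal weights. Suppressing these nodes creates no loop, since a loop lies in no tight set. It creates no parallel edges, since they would lie in the same tight sets, contrary to (i). So a type is a simple graph of minimum degree at least three.

A *point* of K is a node or an interior point of an edge. Points y and z are *joinable* if K − F + yz is planar for some tight F. Here a point inside a surviving edge subdivides that edge. A point inside an edge of F stays attached to whichever end we choose, since a leg may be cut on either side of it. For two points on the same edge we use a tight set avoiding that edge.

By Lemma 1, a type is liftable exactly when every two nodes are joinable. It is fully liftable if every two points are joinable.

## 3 New Facets

### 3.1 Triples and ladders

A *piece* is a 2-connected plane graph with four *corners* on its outer cycle. The corners divide this cycle into four *sides*. A *triple* consists of three disjoint pieces and six further edges, called *links*, with one link at each corner. Any two pieces are joined by a pair of links, which end at opposite corners in both pieces.

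A *round* is a cycle made of one link from each pair and one side of each piece. There are eight rounds. An edge set *pinches* a piece if what remains splits, at one node or one edge, into two connected halves, each with two consecutive corners.

**Lemma 2** *The following hold in every triple.*

(a) *Let F avoid the outer cycle of a piece T and the four links at T. Suppose that, after deleting F, each other piece has a component containing both corners linked to T, and that a surviving link joins these two components. Then F is not planarizing.*

(b) *If one piece is replaced by two opposite sides, the graph has a plane drawing in which the four rounds through these sides bound faces.*

(c) *Two links form a planarizing set if they belong to different pairs, or if the piece meeting neither of them is a cycle.*

(d) *A link, together with a set pinching the piece that does not meet this link, is planarizing.*

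**Proof:** For (a), contract the two components to obtain a subdivision of K_{3,3}.

In (b), the other two pieces are joined by two links and by two paths through the retained sides. The two kinds alternate around both pieces, so the cyclic orders agree up to reflection.

For (c) and (d), note that a plane graph with at most three attachments on its outer face can replace a node of degree at most three in any plane drawing. We may therefore contract such parts. In (c) this leaves a graph on three nodes or K_4. In (d) it leaves K_4, whose nodes are the two halves and the other two pieces. □

A *ladder* Λ with m ≥ 3 cells has one rail from p to q′, another from p′ to q, and rungs r_0 = pp′, r_1, …, r_m = qq′. The kth cell has a *light* rail edge ℓ_k and a *heavy* rail edge h_k. The light edges alternate between the rails, starting at p′.

```
p ===h1=== o ---l2--- o ===h3=== q'
|r0        |r1        |r2        |r3
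p'---l1--- o ===h2=== o ---l3--- q
```

*Figure 1: A ladder with three cells*

Any subset of {h_2, …, h_{m−1}} may be contracted, which gives 2^{m−2} patterns. Each is a piece with corners p, p′, q, q′ in cyclic order. We use two properties.

* **Cuts.** By duality, a minimal cut consists of two edges of the outer cycle and the inner rungs between their cells.
* **Folding.** Any two edges lie on a common face of some drawing. If one of them is an inner rung, flip the part beyond that rung into the adjacent cell.

### 3.2 Facets of defect three

Let m be odd. The triple A has the pieces Λ, Q = abcd and Q′ = a′b′c′d′, where Q and Q′ are 4-cycles. Its links are

ap, cq, a′p′, c′q′, bb′, dd′.

The edges ap, bc, cd, all rungs and all light edges have weight one. Every other edge has weight two.

**Theorem 2** *The weighted graph A has defect three, and its inequality is a facet of P_pl(A).*

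**Proof:** Let w(F) ≤ 2. The only cuts of weight at most two inside a piece are {bc,cd}, {r_0,ℓ_1} and {r_m,ℓ_m}. Each cuts off a single corner.

If F is one of these cuts, apply Lemma 2(a) to the piece not meeting the link at that corner. Otherwise all pieces stay connected. If F contains a link, apply Lemma 2(a) to the piece not meeting it. That piece is untouched, because only ap can be accompanied by a second edge, and Q′ has no edge of weight one. If F contains no link, use any untouched piece. Thus F is not planarizing.

The following sets have weight three and are planarizing.

1. {ap,e}, where e is another link or an edge of Q′, by Lemma 2(c) and (d).
2. {bb′,ℓ_k}, {a′p′,bc} and {a′p′,cd}, by Lemma 2(d).
3. {ap,bc,cd}, {ap,r_0,ℓ_1} and {ap,r_m,ℓ_m}, by Lemma 2(c), since each makes a second link pendant.
4. {ab,cd}, {ad,bc}, {ℓ_k,r_k,ℓ_{k+1}} for k < m, and {ℓ_k,h_k} when h_k is present. These follow from Lemma 2(b), since each remnant of the ladder is attached along one end rung.

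Suppose that α(F) = γ on all these sets, and put τ = α(ap). By 1, the other links and the edges of Q′ have value γ − τ. By 2, the light edges, bc and cd have value τ. By 3, γ = 3τ and the end rungs have value τ. By 4, the inner rungs have value τ and the remaining edges have value 2τ. Hence α = τw. □

**Theorem 3** *A is fully liftable.*

**Proof:** We join two points y and z using only the tight sets just listed. Edges include their ends unless we say otherwise.

*Case 1: y lies in Λ, and z lies in Λ or inside ap or a′p′.* Delete {ap,a′p′}, attaching z to Λ if necessary. The ladder now hangs on r_m. By folding, Λ + yz is planar. The rest of the graph can be inserted along a side of r_m not used by yz.

*Case 2: y lies in Λ but not on r_m, and z lies outside Λ.* The point z is on one of the four rounds through r_0 or r_m. For a round through r_m, delete {ap,a′p′}. For a round through r_0, delete {ℓ_m,h_m}. The part of Λ containing y then hangs on the corresponding end rung. Fold it so that y shares a face with this rung, and insert it in the face bounded by the round.

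From now on, each point lies on Q, on Q′, on a link or on r_m.

*Case 3: y lies inside an edge of Q.* Delete this edge and the opposite one. Since y can be attached to either remaining side, it can be placed in any of the four rounds of Lemma 2(b). These contain every candidate for z except those inside the opposite edge. Such a point can be attached to the same side as y.

*Case 4: y lies inside an edge e of Q′.* Delete {ap,e}, and use the K_4 drawing from Lemma 2(d). The ends of e subdivide two disjoint edges of K_4, so each of its four faces contains an end of e. Every candidate for z lies on one of these faces, where a point inside ap is attached to a.

*Case 5: both points lie on links.* Links from different pairs lie on a common round. Every round bounds a face after deleting either {ab,cd} or {ad,bc}. Each of the pairs {bb′,dd′} and {a′p′,c′q′} lies on a face of the drawing in Case 4. The pair {ap,cq} lies on a face of the K_4 drawing for {bb′,ℓ_1}.

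*Case 6: y lies inside r_m, and z lies on a link.* Each of cq, c′q′, bb′ and dd′ shares a round with r_m. By Case 1, only z = a and z = a′ remain. Delete {ap,r_m,ℓ_m}. Since m is odd, q now hangs from c and can be placed inside Q. Attaching y to q makes it cofacial with a. The rest of Λ, with its two surviving links, acts as a diagonal a′c′ of Q′. Attaching y to q′ therefore makes it cofacial with a′. □

### 3.3 Larger defects

Obtain A_j from A by adding nodes a_1, …, a_j. Each is joined to b, d and p, the neighbors of a_0 = a, by edges of weight one.

**Theorem 4** *For every j ≥ 0, A_j is a fully liftable type of defect j + 3.*

**Proof:** We may assume j ≥ 1.

*Validity.* Let w(F) ≤ j + 2. Call a_i *intact* if F contains none of its edges, and let F_0 consist of the edges of F meeting no a_i. Three intact nodes give a K_{3,3}. If no new node is intact, then F has weight at most two in A, and Theorem 2 applies. If the only intact node is new, then w(F_0) ≤ 2 and we use that node in place of a.

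So assume that exactly two nodes are intact, whence w(F_0) ≤ 3. It suffices either to show that A − F_0 is nonplanar, or to find disjoint connected sets X and T in A − F_0 − {a,b,d} such that p ∈ X and T has surviving edges to b, d and X. In the latter case T and the two intact nodes form one side of a K_{3,3} minor. Let X be the component of Λ − F_0 containing p.

Suppose that F_0 contains bb′ or dd′. It has at most one further edge. If this is bc or cd, apply Lemma 2(a) to Λ. Otherwise take T = {c}.

Suppose that F_0 contains neither link. If Λ − F_0 is connected, take T = Q′; at least one of a′p′ and c′q′ survives. If Λ − F_0 is disconnected, both survive, and T = Q′ works unless p′,q′ ∉ X. In that event the cut around X is not one of the two ladder cuts of weight two. It therefore equals F_0 and is a minimal cut. If q ∈ X, take T = {c}. Otherwise p′, q′ and q lie in one component, and Lemma 2(a) applies to Q′.

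*Facet property.* Each tight set F listed for A contains at most one edge at a. If it contains one, delete the corresponding edge at every new node. If it contains none, delete an arbitrary edge at every new node. The remaining two-edge paths can be drawn beside paths through a, so the extended set is tight.

Let α be constant on tight sets. The extensions of {ℓ_m,h_m} show that α has a single value α_i on the edges at each new node a_i. The proof of Theorem 2 now gives α = τw on A. We may also extend {ℓ_m,h_m} by deleting ap and leaving a_i intact. Hence α_i = τ.

*Lifting.* The *star* of a_i consists of a_i and the interiors of its edges. Suppose first that y and z both lie in stars. They then lie on two-edge paths between the same two members of {b,d,p}. Extend {ℓ_m,h_m} so as to keep these paths, and draw them next to each other.

Otherwise assume that z lies in no star. If y lies in a new star, replace it by the corresponding point in the star of a. Take the tight set F and the drawing from Theorem 3. The added connection uses at most one angle at a, where an angle includes the adjacent sides of its two edges. There are at least two angles, so the paths through the new nodes can be drawn in an unused one.

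It remains to move y back when it belongs to the star of a new node a_i. If F contains an edge at a, exchange the names of a and a_i. If not, draw the path through a_i in the used angle instead, and end the added edge on this path. □

### 3.4 Larger coefficients

Fix β ≥ 3 and let m be even. The graph B_β consists of Λ, the nodes s, t, u_1, …, u_β, v_1, …, v_β, and the following edges.

| weight | edges outside Λ | edges of Λ |
|---|---|---|
| 1 | sp, tq, the *spokes* u_iv_i | light edges |
| β−2 | none | inner rungs |
| β−1 | u_iu_{i+1}, v_iv_{i+1}, su_β, tv_1 | heavy edges, r_0, r_m |
| β | st, u_1p′, v_βq′ | none |

This graph is a minor of a triple. In the construction of A, replace Q′ by the grid on the u_i and v_i, with corners (a′,b′,c′,d′) = (u_1,u_β,v_β,v_1). Then delete ad, and contract ab to s and cd to t. So Lemma 2(b)–(d) apply. So does the argument for Lemma 2(a), with {s,t} as one of the two contracted components.

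**Theorem 5** *B_β is a liftable type of defect β.*

**Proof:** Let w(F) ≤ β − 1. Every cut of Λ has weight at least β, so Λ − F is connected.

Suppose that F avoids sp, tq and the outer cycle of Λ. The grid stays connected, and one of su_β and tv_1 survives. Thus Lemma 2(a) applies to Λ.

Otherwise the edges of F outside Λ ∪ {sp,tq} are at most β − 2 spokes. If sp or tq survives, take two surviving spokes and contract the grid paths beyond them. Lemma 2(a) then applies to the grid. If neither survives, three spokes survive. Together with a cycle u_1 … u_β s t v_1 … v_β q′ … p′ u_1 they form a subdivision of K_{3,3}. This proves validity.

The following sets are tight:

1. all the spokes;
2. all spokes but one, together with sp, tq or a light edge;
3. any single edge of weight β;
4. sp together with an edge of weight β − 1 outside Λ;
5. {ℓ_k,h_k}, {ℓ_k,r_k,ℓ_{k+1}}, {r_0,ℓ_1} and {r_m,ℓ_m}.

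For a set in 2 containing a light edge, contracting the two halves of Λ gives a subdivided triangular prism. The other sets are planarizing by Lemma 2. Note that Q − ad is already pinched, and that {r_m,ℓ_m} cuts off q′ because m is even.

Let α(F) = γ on these sets. By 1 and 2, the spokes, sp, tq and the light edges have value γ/β. Then 3–5 give α = (γ/β)w.

It remains to join every two nodes. Put X = {p,p′,s,u_1,…,u_β} and Y = {q,q′,t,v_1,…,v_β}. After deleting {ℓ_m,h_m}, the set X and all non-corner nodes of Λ can be placed on one face. After deleting {ℓ_1,h_1}, the same holds for Y.

For pairs in X × Y, the prism retaining u_iv_i has faces containing

{p,s,t,q}, {s,t,u_i,…,u_β,v_1,…,v_i} and {p′,q′,u_1,…,u_i,v_i,…,v_β}.

Deleting all spokes gives faces containing {p′,q,s,t,u_1,…,u_β} and {p,q′,s,t,v_1,…,v_β}. As i varies, these faces cover X × Y. □

**Proof of Theorem 1(b) and (c):** The graphs A_{β−3} and B_β have at most 2m + O(β) nodes. For large m, such a graph with its four ladder corners marked determines the contraction pattern. Taking m = N/2 − O(β) of the required parity gives at least 2^{m−2}/N⁴ types.

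Conversely, every type of defect β is a planar graph plus at most β edges, and its weights are at most β. There are 2^{O(N)} unlabelled planar graphs with at most N nodes [14]. This gives the upper bound. □

## 4 Facets of Defect Two

Throughout this section, K is a liftable type of defect at most two. Thus every edge lies in a tight set, and tight sets have at most two edges. By minimality, no edge of a tight set F joins different components of K − F. We bound |V(K)| using three known results.

* A graph of sufficiently large treewidth contains a subdivision of any prescribed wall [12].
* A graph with a cycle C is planar if and only if the union of C with each C-bridge is planar and the overlap graph of the bridges is bipartite [1, 4]. Whether two bridges overlap depends only on their attachments.
* Call two graphs with the same labelled boundary nodes *equivalent* if gluing any third graph along the boundary makes both planar or both nonplanar. For each boundary size there are finitely many equivalence classes. This follows from [6], since planarity is definable in monadic second-order logic.

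### 4.1 Bands

**Lemma 3** *Let J be a connected planar subgraph meeting the rest of K only in two nodes s and t. Suppose that every tight set meeting J separates s from t in J. Then J is a single edge. The hypothesis on tight sets holds whenever J + st is planar.*

**Proof:** Suppose that J + st is planar and J − F has an s–t path. All of J can be drawn along this path, so a tight F avoids J. This proves the last sentence.

Deleting any s–t cut of J leaves planar parts attached at single nodes. By minimality of tight sets, every edge of J therefore lies in a minimal s–t cut with at most two edges. Hence the blocks of J form a chain from s to t.

A block other than an edge has two internally disjoint paths between its attachments. Each of our cuts in this block meets both paths, so the block is their union. That forces parallel edges or a node of degree two. Thus J is a path, and hence an edge. □

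**Lemma 4** *The treewidth of K is bounded by an absolute constant.*

**Proof:** Fix a tight set F_0 and a drawing of K − F_0. If the treewidth is large, a large wall provides disjoint nested cycles C_1, …, C_4 and an edge e inside C_1, with no end of an edge of F_0 in the closed disc bounded by C_4.

Take a tight F containing e, and put K′ = K − (F∖{e}). For i = 1 or i = 3, both C_i and C_{i+1} lie in K′. A C_i-bridge of K′ − F_0 that has an attachment and contains an end of an edge of F_0 must contain C_{i+1}. So there is at most one such bridge, and restoring the edges of F_0 creates no new overlap.

The C_i-bridge of K′ containing e avoids F_0, and every other bridge avoids F. Thus each is planar together with C_i. It follows that K′ is planar, contrary to the minimality of F. □

A *band* of length n and width ω consists of edge-disjoint subgraphs M_1, …, M_n, called *segments*, and disjoint node sets Z, S_0, …, S_n with |S_i| = ω. Each segment has an edge. Writing M[i,j] = M_{i+1} ∪ … ∪ M_j, we require the following.

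* **(B1)** M_i contains S_{i−1} ∪ S_i ∪ Z. Consecutive segments M_i and M_{i+1} share exactly S_i ∪ Z, and other pairs share exactly Z. The graph M[i,j] meets the rest of K only in S_i ∪ S_j ∪ Z.
* **(B2)** M[0,n] − Z contains ω disjoint S_0–S_n paths, called *strands*.
* **(B3)** If ω > 0, each M_i − Z is connected and is adjacent in M_i to every node of Z. No segment then has an edge inside Z.
* **(B4)** All M[i,j] are equivalent, with their boundaries S_i ∪ S_j ∪ Z labelled by means of the strands.

**Lemma 5** *If K is sufficiently large, it has a band of length 100.*

**Proof:** Take a tree-decomposition of bounded width with no bag contained in a neighboring bag. Its tree has a long path or a node of large degree. Either gives a long chain of nested separations of order at most a constant k, with a node strictly between any two consecutive separations.

Divide the chain into many long intervals. Suppose that no interval has k disjoint paths between its first and last separators. Menger's theorem, applied to every second interval, then gives a long chain of smaller order. By induction on k, we may assume that all separators have k nodes and are traversed by k disjoint paths.

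By the sunflower lemma, pass to a subsequence in which any two separators meet in the same set Z. This gives (B1) and (B2).

If ω > 0, consider the component of M[i,j] − Z containing the first strand. By Ramsey's theorem we may assume that its strands and its neighbors in Z do not depend on i and j. Keep only these components, their neighbors in Z and the edges to those neighbors. This gives (B3).

Finally, color each pair i < j by the equivalence class of M[i,j]. Another application of Ramsey's theorem gives (B4). □

### 4.2 Proof of Theorem 1(a)

Weights are at most two, so it suffices to show that K has no band of length 100. Suppose that it has one. A *linkage* of M[i,j] is a system of ω disjoint S_i–S_j paths in M[i,j] − Z, each using the same nodes of S_i, …, S_j as some strand.

**Claim 1.** *If j − i ≥ 3 and a tight set F meets M[i,j], then F meets every linkage of M[i,j].*

Some segment M_k of M[i,j] avoids F. If a linkage also avoids F, contract it outside M_k. This shows that replacing M[i,j] − F by M_k leaves K − F planar. By (B4), we may then replace M_k by all of M[i,j]. This contradicts the minimality of F and proves the claim.

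In particular, ω ≥ 1. Also, if 1 < k < 100 and e ∈ E(M_k) lies on no strand, then each tight set containing e consists of e and one strand edge of M_{k−1} ∪ M_k ∪ M_{k+1}.

**Claim 2.** *ω ≥ 2.*

Suppose that ω = 1. Some segment avoids a tight set, so all M[i,j] are planar by (B4). If Z is empty, Claim 1 and Lemma 3 make M[0,3] a single edge, which is absurd.

Otherwise take an edge e of M_50 with an end in Z, and a tight set {e,f}. By Claim 1, f is a cut edge of M[0,100] − Z separating S_0 from S_100. By symmetry, assume that e meets the component containing S_0. Let J be this component together with its edges to Z. It meets the rest of K − f only in S_0 ∪ Z, and

M_1 ⊆ J − e ⊆ J ⊆ M[0,100].

Apply (B4) with nothing attached to the right boundary outside Z. Since K − {e,f} is planar, so is K − f. This contradiction proves the claim.

Every segment now has an edge on no strand. So for 1 < k < 100 there is a tight set F_k in M_{k−1} ∪ M_k ∪ M_{k+1} with exactly one strand edge. Call the band *closed* if K − Z has an S_0–S_100 path using no edge of the band.

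**Claim 3.** *The band is closed, Z is empty and ω = 2. Moreover, K_1 = M[10,90] and the rest K_2 of K each have a drawing in a disc, with S_10 and S_90 as two consecutive pairs on the boundary.*

If the band is closed, put S = S_10 ∪ S_90 ∪ Z and K_1 = M[10,90]. If it is not, then S = S_10 ∪ Z separates the two ends of the band in K, and we let K_1 be the side containing M[10,100]. In both cases let K_2 be the other side. Thus F_50 lies in K_1 and F_3 lies in K_2.

Put D_1 = M_13 − Z and D_2 = M_9 − Z. In the closed case, enlarge D_1 by M_88 − Z and a path to it in M[13,87] − Z. Likewise enlarge D_2 by M_92 − Z and a path to it around the outside. Since F_3 and F_50 each cut only one strand, both paths can avoid these sets.

Each node of S lies on a D_1–D_2 path, called its *thread*. This is part of a strand, or a two-edge path through a node of Z. The threads are internally disjoint.

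In drawings of K − F_3 and of K − F_50, contracting D_1 and D_2 displays the threads in a cyclic order. This gives two cyclic orders of S. The first drawing puts K_1 in a disc with S on the boundary in the first order. The second does the same for K_2 in the second order. As K is nonplanar, the orders differ, even up to reflection.

If a path in M_11 joins two threads and avoids the others, these threads are consecutive in both orders. In the closed case the same holds for M_90. By (B3), these forced pairs connect S_10 ∪ Z, and in the closed case also S_90 ∪ Z. If they connect all of S, they determine the cyclic order up to reflection. Hence the band is closed and Z is empty.

Each of S_10 and S_90 is now an interval, with its internal order fixed up to reversal. If ω ≥ 3, two strands of K_1 survive in both drawings. They cannot cross, so they fix the relative direction of the intervals. The two orders would then agree. Thus ω = 2, and the claim follows.

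Claim 3 has the following consequence.

> (∗) Delete one edge of K_1, or contract one of its segments. If a node outside S then meets all S_10–S_90 paths in K_1, the modified graph K is planar.

Indeed, the part on one side of this node can be reflected. So the modified K_1 can be drawn in whichever order K_2 requires.

View the drawing of K_1 as a rectangle, with S_10 on the left and S_90 on the right. For 10 ≤ i < j ≤ 90, any two disjoint S_i–S_j paths in M[i,j] form a linkage. Otherwise parts of them could be extended along the strands to disjoint paths joining diagonally opposite corners.

Choose the two strands of K_1 so that the region between them is maximal. A bridge of the strands in K_1 has at least two attachments, since its edges lie in tight sets. By maximality it lies between the strands.

Every such bridge attaches to both strands. For suppose that it attaches to only one, with extreme attachments s and t. Add the subpath from s to t and all bridges attached to the interior of that subpath. The resulting graph J meets the rest of K only in s and t, and J + st is planar. This contradicts Lemma 3.

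**Claim 4.** *Each of M[28,31] and M[68,71] contains a node on neither strand.*

Suppose that one of them does not. Its non-strand edges are then noncrossing rungs between the strands. Take such a rung e in its middle segment, and a tight set {e,f}. By Claim 1, f is a strand edge in these three segments. Since the rungs do not cross, one node of the other strand separates S_10 from S_90 in K_1 − f. By (∗), K − f is planar. This contradiction proves the claim.

Let u and v be such nodes, one from each part. Since K is liftable, some tight F makes K − F + uv planar. Let W_u consist of the nine segments centered at the segment containing u, and define W_v likewise.

If F meets both, it has exactly one edge e in W_u. By Claim 1 and Menger's theorem, one node meets every path across W_u − e. Then (∗) makes K − e planar, contrary to minimality. So assume that F avoids W_u, and let u lie in M_k.

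Let L and R be the components of K − F − S_k containing M_{k−4} and M_{k+4}. Since K − F and K have the same components as node sets, every node outside W_u in the component of the band belongs to L or R.

*Case 1: L = R.* In K − F there is a connected set O, disjoint from M[k−3,k+2], that contains v and is adjacent to M_{k−2} and M_{k+2}. We obtain a K_{3,3} minor of K − F + uv as follows. One side consists of O and the two strand portions in M_k. The other consists of M_{k−2} and M_{k+2}, each extended along the strands toward M_k, and the interior of the bridge containing u. This contradicts the choice of F.

*Case 2: L ≠ R.* Since the band is closed, some f ∈ F joins L to R. Subdivide f by a node z. Then S_k ∪ {z} separates K − F + f into two sides, one containing L and the other containing R.

Contracting R in K − F + f gives a minor of K/M_{k+2}, which is planar by (∗). The contracted node is adjacent to all three separating nodes. Hence the side containing L can be drawn in a disc with these nodes on the boundary. By symmetry, so can the other side. Three nodes have only one cyclic order up to reflection, so K − F + f is planar. This contradicts the minimality of F and completes the proof. □

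The lifting hypothesis in Theorem 1(a) is needed. Take at least three copies of the grid with paths p_1p_2p_3 and q_1q_2q_3 and edges p_iq_i, all of weight one. Arrange them cyclically. Join q_1 and q_3 of each copy to p_1 and p_3 of the next by edges of weight two, with one pair interchanged.

Deleting an edge of weight one leaves a subdivided Möbius ladder with three rungs. Each edge of weight two is planarizing. So are any two edges p_iq_i of one copy, and the two grid edges at any corner. By Lemma 1(i), these graphs give infinitely many types of defect two.

## 5 Conclusions

Up to subdivision, the zero-liftable facets of a given defect form a finite list exactly when that defect is at most two. At every larger defect, ladders with alternating weights give exponentially many types, and this is the correct order of growth. In particular, no finite list of supports describes the facets of complete graphs with coefficients in {0,1,2,3}.

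Our proof does not produce the list for defect two, and its bound on the size of the members is very large. Determining this list remains open. We have not tested the ladder facets computationally, and their value in branch-and-cut is a further question.
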